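\documentclass[aps,pra,twocolumn,amsmath,amssymb,nofootinbib]{revtex4}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\done}{\hfill$\square$\medskip}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Quantum Sampling via Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wocjan and Abeyesinghe showed that a quantum computer can follow a
slowly-varying sequence of reversible Markov chains, and sample from the last
stationary distribution, at a cost that scales as the inverse square root of
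the spectral gap. We give a short, self-contained proof of their theorem with
the same explicit bound. It rests on one elementary lemma, which describes a
coherent vote among Hadamard tests. A vote with a veto reflects around a
quantum sample, and a majority vote turns one quantum sample into the next. No
fixed-point search, signal processing or random stopping time is needed.
\end{abstract}


\maketitle

\section{Introduction}

Many algorithms for approximate counting and for statistical physics spend most
of their time sampling from a distribution $\pi$ on a large finite set
$\Omega$. They do so by running an ergodic reversible Markov chain $P$ whose
stationary distribution is $\pi$. Write the eigenvalues of $P$ as
$\lambda_0=1,\lambda_1,\ldots,\lambda_{N-1}$, where $N=|\Omega|$. The time the
chain needs to mix scales as the inverse of the spectral gap
$\delta=1-\max_{j\ge1}|\lambda_j|$.

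A quantum computer can try instead to prepare the quantum sample
\[
\ket{\pi}=\sum_{x\in\Omega}\sqrt{\pi(x)}\,\ket{x}\,.
\]
Aharonov and Ta-Shma \cite{AT} proposed to reach this state along a
slowly-varying sequence $P_0,\ldots,P_r=P$. This means that $\ket{\pi_0}$ is
available and that $|\braket{\pi_i}{\pi_{i+1}}|^2\ge p$ for all $i$. Somma,
Boixo, Barnum and Knill \cite{SBBK} used Szegedy's walk \cite{Szegedy} to
reduce $1/\delta$ to $1/\sqrt{\delta}$ for simulated annealing. Wocjan and
Abeyesinghe \cite[Theorem~2]{WA} obtained this speed-up for every
slowly-varying sequence. For constant $p$, their algorithm reaches error
$\epsilon$ with $O\big(r\delta^{-1/2}\log^2(2r/\epsilon)\big)$ walk steps.

Their proof combines two different primitives. Phase estimation, together with
Szegedy's spectral theorem, gives a phase gate for each $\ket{\pi_i}$. Grover's
recursive $\frac{\pi}{3}$-search \cite{Grover} then uses these gates to move
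from $\ket{\pi_i}$ to $\ket{\pi_{i+1}}$. The second step is the delicate one,
since the overlap is unknown and only one copy of the state is at hand.

Later treatments improve the resources by using more machinery. Boixo, Knill
and Somma \cite{BKS} save a logarithm by reflecting and measuring until
success, as in \cite{TGP}. Their analysis needs high-confidence phase
estimation, a device that keeps the overlap away from $1$, and tail bounds on
the running time. Optimal fixed-point search \cite{YLC} and singular value
transformation \cite{GSLW} improve the dependence on $p$ from $1/p$ to
$1/\sqrt p$, and Zhao \cite{Zhao} achieves this with a single ancilla qubit.
These methods depend on theorems that realize suitable polynomials by sequences
of phase angles. Cornelissen, Apers and Gribling \cite{CAG} anneal with
transducers, which compose without error. The generic conversion of a
transducer to a circuit, however, costs a factor polynomial in $1/\epsilon$.

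In this paper we show that the theorem of \cite{WA} requires no separate
amplification primitive. The circuit that reflects around a quantum sample can
also transport it. The reason is that a flag qubit in the state
\[
\tfrac{1}{\sqrt2}\big(\ket0\ket{\pi_i}\pm\ket1\ket{\pi_{i+1}}\big)
\]
has $\sigma_x$-expectation $\pm s$, where $s=\braket{\pi_i}{\pi_{i+1}}>0$.
Hadamard tests let us toss a coin with this bias as often as we like, and the
majority reveals the sign whatever the value of $s$. We apply that sign as a
phase and undo the tests. This exchanges $\ket0\ket{\pi_i}$ and
$\ket1\ket{\pi_{i+1}}$, and the error is governed by the probability that a
majority of independent coins is wrong.

The ingredients have a history. Hadamard tests on doubling powers of a unitary
are due to Kitaev \cite{Kitaev}. Our reflection circuit is that of
\cite{MNRS} in the form used in \cite{WA}, and only its analysis is shortened.
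The general pattern of estimating, applying a phase and uncomputing is
described in \cite{BKS}. Extracting many independent coins from one state is
the idea of in-place amplification \cite{MW,NWZ}. Exchanging two states by
telling their sum from their difference appears in \cite{LMRSS,AAS}. The use of
blocks of circuits, and the view of fixed-point search as a sign function, are
found in \cite{GSLW}. Our contribution is the majority-vote step
(Corollary~\ref{cor:move}), which we have not seen elsewhere, and the resulting
derivation of the whole theorem from one circuit. None of the cited results is
assumed in the proof.

Section~II derives the one property of the quantum walk that we need.
Section~III contains the voting lemma and its two uses. Section~IV proves the
sampling theorem, and Section~V specializes it to simulated annealing.
Logarithms are to base $2$.

\section{Quantum walks of reversible Markov chains}

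We use the walk of \cite{WA}. Let $P=(p_{xy})$ be ergodic and reversible, and
let $U$ be a unitary on $\C^N\otimes\C^N$ with
\[
U\ket{x}\ket0=\sum_{y}\sqrt{p_{xy}}\,\ket{x}\ket{y}\,.
\]
Let $S$ swap the two registers. Put $\cA=\C^N\otimes\ket0$ and
$\cB=U^\dagger SU\cA$, and write $\Pi_\cA,\Pi_\cB$ for the projectors onto
these subspaces.

\begin{definition}[Quantum walk]
The quantum walk of $P$ is $W=(2\Pi_\cB-I)(2\Pi_\cA-I)$. The phase gap
corresponding to a spectral gap $\delta\in(0,1]$ is
\[
\Delta=\frac{\arccos(1-\delta)}{\pi}\ \ge\ \frac{\sqrt{2\delta}}{\pi}\,.
\]
\end{definition}

Thus phases are measured in full turns, as in Lemma~2 and Corollary~2 of
\cite{WA}, from which the bound in their theorem is derived. As there, we count
calls to controlled-$W$ and to its inverse alike.

For a unitary $Z$ write $\re Z=(Z+Z^\dagger)/2$. Suppose that $Z=T(2\Pi-I)$,
where $T$ is a Hermitian unitary and $\Pi$ is a projector. If
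$\Pi\ket\psi=\ket\psi$, then
\begin{equation}\label{eq:re}
(\re Z)\ket\psi=\tfrac12\big(T+(2\Pi-I)T\big)\ket\psi=\Pi T\ket\psi\,.
\end{equation}
This identity gives the small part of Szegedy's analysis \cite{Szegedy} that
we use.

\begin{lemma}\label{lem:walk}
Let $P$ have spectral gap at least $\delta$. Then $\C^N$ has an orthonormal
basis $\ket{\psi_0}=\ket\pi,\ket{\psi_1},\ldots,\ket{\psi_{N-1}}$ with
\[
(\re W)\ket{\psi_j}\ket0=\cos(2\pi\varphi_j)\,\ket{\psi_j}\ket0\,,
\]
where $\varphi_0=0$ and $\Delta\le\varphi_j\le\frac12$ for $j\ge1$.
\end{lemma}
\pf On $\cA$, the operator $K=\Pi_\cA U^\dagger SU\Pi_\cA$ has entries
\[
K_{xy}=\sqrt{p_{xy}p_{yx}}=\sqrt{\pi(x)}\;p_{xy}\big/\sqrt{\pi(y)}\,,
\]
by reversibility. So $K$ is symmetric, is similar to $P$, and fixes $\ket\pi$.
Let the $\ket{\psi_j}$ be its eigenvectors, with eigenvalues $\lambda_j$. By
(\ref{eq:re}), $\re W$ acts on $\cA$ as $\Pi_\cA(2\Pi_\cB-I)=2K^2-I$. Take
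$\varphi_j=\frac1\pi\arccos|\lambda_j|$. \done

\section{Primitives}

The \emph{block} of a circuit $C$ whose ancillas start in $\ket0$ is the
operator $(I\otimes\bra0)\,C\,(I\otimes\ket0)$ on the remaining registers. A
block has norm at most $1$. When circuits with separate ancillas are composed,
their blocks multiply. Blocks serve only in the analysis, and the algorithm
never postselects.

\subsection{Coherent voting}

\begin{lemma}\label{lem:vote}
Let $Z$ be a unitary and let $k_1,\ldots,k_n,h$ be positive integers. There is
a circuit with $2\sum_jk_j$ calls to controlled-$Z^{\pm1}$ whose block $M$ has
the following property. If $(\re Z)\ket\psi=\cos(2\pi\varphi)\ket\psi$, then
\[
M\ket\psi=\big(1-2\Pr[X_1+\cdots+X_n\ge h]\big)\ket\psi\,,
\]
where the $X_j$ are independent bits with
\[
\Pr[X_j=1]=\sin^2(\pi k_j\varphi)\,.
\]
The controlled version of the circuit has the same cost.
\end{lemma}
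\pf The $j$th test acts on the $j$th of $n$ ancilla qubits. It applies a
Hadamard gate, then $Z^{k_j}$ controlled by this qubit, then another Hadamard
gate. Let $V$ perform all $n$ tests, and let $Q$ negate the ancilla strings
with at least $h$ ones. The circuit is $V^\dagger QV$. To control it, control
$Q$ alone.

Let $Z\ket\chi=e^{2\pi i\varphi}\ket\chi$. Every gate leaves the factor
$\ket\chi$ unchanged, and $V$ puts the ancillas in the product state
\[
\ket\xi=\bigotimes_{j=1}^n\Big(\frac{1+e^{2\pi ik_j\varphi}}{2}\ket0
+\frac{1-e^{2\pi ik_j\varphi}}{2}\ket1\Big)\,.
\]
Hence $M\ket\chi=\bra\xi Q\ket\xi\,\ket\chi$. The squared amplitudes of
$\ket\xi$ form the distribution of $(X_1,\ldots,X_n)$, so $\bra\xi Q\ket\xi$ is
the stated multiplier. It is even in $\varphi$, and $\ket\psi$ is a sum of
eigenvectors of $Z$ with eigenvalues $e^{\pm2\pi i\varphi}$. \done

\subsection{Preparation via majority}

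For a unit vector $\ket u$, let $R_u=2\proj u-I$.

\begin{cor}\label{cor:move}
Let $\ket u,\ket v$ be unit vectors with real overlap
$s=\braket uv\ge\sqrt p$, and let $m\ge1$ be an integer. There is a circuit,
depending only on $m$, that makes $4(2m-1)$ calls in total to controlled-$R_u$
and controlled-$R_v$ and whose block maps $\ket u$ to $(1-\eta)\ket v$, where
\[
0\le\eta\le(1-p)^m\,.
\]
\end{cor}
\pf Add a flag qubit and set
\begin{align*}
\Pi&=\proj0\otimes\proj u+\proj1\otimes\proj v\,,\\
Z&=(\sigma_x\otimes I)(2\Pi-I)\,.
\end{align*}
Since $2\Pi-I=\proj0\otimes R_u+\proj1\otimes R_v$, a controlled-$Z^{\pm1}$
costs two controlled reflections. The vectors
$\ket{w_\pm}=\ket0\ket u\pm\ket1\ket v$ are fixed by $\Pi$, so (\ref{eq:re})
gives
\[
(\re Z)\ket{w_\pm}=\Pi\big(\ket1\ket u\pm\ket0\ket v\big)=\pm s\ket{w_\pm}\,.
\]

Apply Lemma~\ref{lem:vote} with $n=2m-1$, all $k_j=1$, and $h=m$. Each bit
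equals $1$ with probability $q=(1-s)/2$ for $\ket{w_+}$, and with probability
$1-q$ for $\ket{w_-}$. Let $\eta/2$ be the probability of a majority of ones in
the first case. In the second case that probability is $1-\eta/2$. Therefore
$M\ket{w_\pm}=\pm(1-\eta)\ket{w_\pm}$, and adding the two equations gives
\[
M\ket0\ket u=(1-\eta)\ket1\ket v\,.
\]
Finish by flipping the flag, and count it as an ancilla.

There are $4^{m-1}$ strings with a majority of ones. As $q\le\frac12$, each
has probability at most $q^m(1-q)^{m-1}$. Thus
\begin{align*}
\eta&\le2q\big(4q(1-q)\big)^{m-1}\\
&=(1-s)(1-s^2)^{m-1}\le(1-p)^m\,,
\end{align*}
as claimed. \done

\subsection{Approximate reflections via veto}

\begin{cor}\label{cor:reflect}
Let $P$ have spectral gap at least $\delta$, let
$a=\lceil\log(1/\Delta)\rceil$, and let $c\ge1$ be an integer. There is a
circuit with at most $2^{a+1}c$ calls to controlled-$W^{\pm1}$ whose block
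$\tilde R$ on $\C^N$ satisfies
\[
\|\tilde R-R_\pi\|\le2^{1-c}\,.
\]
Its controlled version has the same cost.
\end{cor}
\pf Apply Lemma~\ref{lem:vote} to $W$ with $h=1$, using each of the powers
$1,2,4,\ldots,2^{a-1}$ exactly $c$ times. Count the second register of the walk
as an ancilla. By Lemma~\ref{lem:walk}, $\tilde R$ is diagonal in the basis
$\ket{\psi_j}$, with entries
\[
2\Pr[\text{all bits are }0]-1\,.
\]
For $j=0$ this probability is $1$. For $j\ge1$ we have
$2^{-a}\le\varphi_j\le\frac12$, so one of the numbers
$\varphi_j,2\varphi_j,\ldots,2^{a-1}\varphi_j$ lies in $[\frac14,\frac12]$.
Each of the $c$ bits belonging to that power is $0$ with probability at most
$\frac12$. So all bits are $0$ with probability at most $2^{-c}$. \done

\section{Quantum sampling}

The two corollaries now yield Theorem~2 of \cite{WA}, including its
constants.\footnote{The maximum in the definition of $c$ matters only when $p$
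is so close to $1$ that the count in \cite{WA} would be negative. If $p=1$ or
$\epsilon\ge1$, it is enough to measure $\ket{\pi_0}$.}

\begin{theorem}\label{thm:main}
Let $P_0,\ldots,P_r$ be ergodic reversible Markov chains on $\Omega$, with
stationary distributions $\pi_i$, quantum walks $W_i$, and spectral gaps at
least $\delta$. Let $p,\epsilon\in(0,1)$, and suppose that
$|\braket{\pi_i}{\pi_{i+1}}|^2\ge p$ for $0\le i<r$.

Given one copy of $\ket{\pi_0}$, a quantum algorithm can sample from a
distribution $\tilde\pi_r$ within total variation distance $\epsilon$ of
$\pi_r$. It makes at most $2^{a+1}\cdot c\cdot L$ calls to the
controlled-$W_i^{\pm1}$, where
\begin{align*}
L&=\frac{12\,r\log(8r/\epsilon)}{\log\big(1/(1-p)\big)}\,,\\
a&=\lceil\log(1/\Delta)\rceil\,,\\
c&=\max\big\{0,\lceil\log(8L/\epsilon)\rceil\big\}\,.
\end{align*}
\end{theorem}
\pf It suffices to find a circuit of this cost whose block maps $\ket{\pi_0}$
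to a vector $\ket\psi$ with
\begin{equation}\label{eq:goal}
\big\|\ket\psi-\ket{\pi_r}\big\|\le\epsilon/2\,.
\end{equation}
Indeed, run the circuit and measure $\C^N$ in the standard basis. For
$F\subseteq\Omega$ let $\Lambda=\sum_{x\in F}\proj x$. The part of the output
with all ancillas zero already contributes $\|\Lambda\ket\psi\|^2$ to
$\tilde\pi_r(F)$. Hence
\begin{align*}
\pi_r(F)-\tilde\pi_r(F)
&\le\|\Lambda\ket{\pi_r}\|^2-\|\Lambda\ket\psi\|^2\\
&\le2\big\|\ket{\pi_r}-\ket\psi\big\|\le\epsilon\,,
\end{align*}
and the maximum of the left side over $F$ is the total variation distance.

Put $y=L/(12r)$, so that $(1-p)^y=\epsilon/(8r)$. If $y<\frac13$, then
\[
\big\|\ket{\pi_i}-\ket{\pi_{i+1}}\big\|^2\le2(1-p)
\le2\Big(\frac{\epsilon}{8r}\Big)^3\le\Big(\frac{\epsilon}{2r}\Big)^2,
\]
and the empty circuit satisfies (\ref{eq:goal}).

If $y\ge\frac13$, let $m=\lceil y\rceil$. Then $2m-1\le3y$, because $m=1$ when
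$y\le1$ and $2m-1<2y+1$ in general. The overlaps $\braket{\pi_i}{\pi_{i+1}}$
are positive, so we can apply Corollary~\ref{cor:move} to the $r$ consecutive
pairs in turn, with new ancillas each time. The resulting circuit contains
$4r(2m-1)\le L$ controlled reflections. Its block maps $\ket{\pi_0}$ to
$\gamma\ket{\pi_r}$, where
\[
0\le1-\gamma\le r(1-p)^m\le\epsilon/8\,.
\]

Now replace each controlled reflection by the controlled circuit of
Corollary~\ref{cor:reflect}, again with new ancillas each time. The total cost
is at most $2^{a+1}cL$. In the block, each factor $R_{\pi_i}$ is replaced by
the corresponding $\tilde R$. All factors have norm at most $1$, so changing
them one at a time moves the block by at most $L\,2^{1-c}\le\epsilon/4$. Since
$\epsilon/8+\epsilon/4<\epsilon/2$, this proves (\ref{eq:goal}). \done

The circuit also prepares the quantum sample itself. Before the measurement,
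its full output $\ket\Psi$ satisfies
\[
\big\|\ket\Psi-\ket{\pi_r}\ket0\big\|^2=2-2\re\braket{\pi_r}{\psi}\le\epsilon
\]
by (\ref{eq:goal}). To obtain error $\epsilon$ in norm, use $\epsilon^2$ in
place of $\epsilon$, which at most doubles $L$.

The ancillas of a finished vote are never touched again, so they may be reset
and reused. Besides the two registers of the walk, $ac+2m+O(1)$ qubits are then
enough to hold the votes. The $2m$ qubits for the majority have no counterpart
in \cite{WA}.

\section{Quantum simulated annealing}

For completeness we recall the application given in \cite{WA}. Let
$H=\sum_xE(x)\proj x$ be a nonzero classical Hamiltonian with $E(x)\ge0$. Fix
an inverse temperature $\beta>0$, and put $r=\lceil\beta\|H\|\rceil$ and
$\beta_i=i\beta/r$. Let $\pi_i(x)=e^{-\beta_iE(x)}/Z_i$ be the Boltzmann-Gibbs
distribution at $\beta_i$.

\begin{cor}
Suppose that each $\pi_i$ is the stationary distribution of an ergodic
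reversible chain, such as a Metropolis chain, with spectral gap at least
$\delta$. Then $\pi_r$ can be sampled within total variation distance
$\epsilon\in(0,1)$ using
\[
O\Big(\frac{r}{\sqrt\delta}\,\log^2\frac{2r}{\epsilon}\Big)
\]
steps of the quantum walks.
\end{cor}
\pf The state $\ket{\pi_0}$ is the uniform superposition. From $Z_{i+1}\le Z_i$
and $(\beta_{i+1}-\beta_i)E(x)\le1$ we get $\pi_{i+1}(x)\ge\pi_i(x)/e$. Hence
$\braket{\pi_i}{\pi_{i+1}}\ge e^{-1/2}$, and Theorem~\ref{thm:main} applies
with $p=1/e$. \done

{\it Conclusions and discussion}.--- The sampling theorem of \cite{WA} follows
from identity (\ref{eq:re}) and Lemma~\ref{lem:vote}, each used twice. Both
error estimates become statements about independent coins. In particular, the
rate $\log\big(1/(1-p)\big)$, which came from the $\frac\pi3$-recursion, is the
error exponent of a majority vote. What is gained is simplicity. We do not
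reach the better dependence on $p$ of \cite{YLC,GSLW,Zhao}, or save the
logarithm that \cite{BKS} saves.

\end{document}
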